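# UNCERTAINTY PRINCIPLES ON LOCALLY COMPACT GROUPS AND SIGNAL RECOVERY BEYOND THE DONOHO–STARK THRESHOLD

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a second countable locally compact group with noncompact identity component and left Haar measure $\mu$. Let $V$ be a closed left invariant subspace of $L^2(G)$ on which $\|f\|_\infty^2\le w\|f\|_2^2$. We prove that every function in $V$ has at least the proportion $e^{-Cw\mu(T)}$ of its energy outside any set $T$ of finite measure, where $C$ is an absolute constant. Thus Nazarov's uncertainty principle holds on all such groups, and the linear exponent is best possible for this class. If the identity component is compact, the statement is false, but it becomes true when $T$ occupies at most half of each component. On compact connected groups we obtain a Turán–Nazarov inequality for all sets of positive measure, again with an absolute constant. The results apply to the operator-valued Fourier transform, to homogeneous spaces with compact stabilizers, and to continuous wavelet transforms. Under the same conditions on $T$, they give stable recovery in $L^p$, $1\le p\le2$, of band-limited signals with values in any Banach space, for every value of $w\mu(T)$.

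**Keywords.** Uncertainty principles, Nazarov's inequality, locally compact groups, wavelet transforms, signal recovery

## 1. Introduction

A signal in $L^2(\mathbb R)$ whose Fourier transform vanishes outside a set $W$ has at most the proportion $|T||W|$ of its energy on a set $T$. Donoho and Stark [5] deduced that the signal can be stably recovered after its values on $T$ are lost, provided that $|T||W|<1$. Their principle was carried over to locally compact Abelian groups by Smith [20], to Gelfand pairs by Wolf [22], and to operators on Banach spaces by Goh and Goodman [10]. These results need very little structure, but they give no information once the uncertainty product reaches one.

On the real line this restriction can be removed. Amrein and Berthier [1] and Benedicks [4] showed that a nonzero function and its Fourier transform cannot both be supported on sets of finite measure. Nazarov [16] found the correct quantitative form: a signal as above has at least the proportion $e^{-C|T||W|}$ of its energy outside $T$. He also proved a version on the circle [17]. Jaming [12] extended the result to $\mathbb R^d$; see also [6] for tori and [8] for $\mathbb T^m\times\mathbb R^n$. The Euclidean proofs in [16, 12] rest on periodization over a random lattice, which has no counterpart on a general group.

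For non-Abelian groups, qualitative theorems of this kind are due to Price and Sitaram [18], Hogan [11], Arnal and Ludwig [2], and Narayanan and Ratnakumar [15], among others. Related results are given in [21] for wavelet transforms and in [9] for integral operators. A compactness argument turns such theorems into inequalities, but with unknown constants that depend on the sets. Explicit bounds are available in special situations, such as that of Cauchy wavelets [19], where the transforms are analytic functions. We know of no earlier bound in terms of the uncertainty product alone on general connected Lie groups.

In this paper we prove such a bound, of the same order as Nazarov's, and determine the groups on which it holds. All groups are assumed locally compact and second countable. We write $\mu$ for a left Haar measure on $G$ and $G_0$ for the identity component. A closed subspace $V$ of $L^2(G)$ will be called a *band of width at most $w$* if it is invariant under left translations and
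$$\|f\|_\infty^2\le w\|f\|_2^2,\qquad f\in V.\tag{1.1}$$
For Abelian $G$, the functions with spectrum in $W$ form such a band, with $w$ the Haar measure of $W$. Theorem 2.2 states that if $G_0$ is not compact, then
$$\int_G|f|^2\,d\mu\le e^{Cw\mu(T)}\int_{G\setminus T}|f|^2\,d\mu,\qquad f\in V,\tag{1.2}$$
for every set $T$ of finite measure. The constant $C$ is the same for all groups, and $G$ need not be unimodular or of type I.

If $G_0$ is compact, then (1.2) can fail already when $w\mu(T)=1$. We show that it nevertheless holds whenever $T$ occupies at most half of each component. For compact connected groups, Theorem 2.3 removes this restriction too. We do not determine the best value of $C$, and particular groups may admit an exponent of smaller order, as is conjectured for $\mathbb R^d$, $d\ge2$, in [12].

Both theorems are deduced from Theorem 2.1, which concerns a subspace with a single one-parameter group of symmetries. Its proof uses Nazarov's inequalities on the orbits. The difficulty is that the restrictions of $f$ to the orbits need not have spectra of finite measure, and that the orbits meet $T$ in sets of very different sizes. We assign to each frequency the average size of these sets, weighted by the energy which the orbits carry at that frequency. This average has integral at most $w\mu(T)$. Nazarov's inequality is then applied once for each of its dyadic level sets, and the exponents add up to a constant multiple of $w\mu(T)$.

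In Section 3 we return to signal recovery. We show that, under the hypotheses of Theorem 2.2, the iteration used in [5, 10] converges for every value of the uncertainty product. This holds in $L^p$, $1\le p\le2$, for signals with values in an arbitrary Banach space.

## 2. Uncertainty principles

We begin with the three results of Nazarov that will be used. Let $|\cdot|$ denote Lebesgue measure on $\mathbb R$ and on $\mathbb T=\mathbb R/\mathbb Z$, and counting measure on $\mathbb Z$. There is an absolute constant $A$ with the following properties, the first two of which are proved in [16] and the third in [17].

(a) If $B,S\subset\mathbb R$ have finite measure and $h\in L^2(\mathbb R)$, then
$$\int_{\mathbb R}|h|^2\le Ae^{A|B||S|}\Big(\int_{\mathbb R\setminus B}|h|^2+\int_{\mathbb R\setminus S}|\hat h|^2\Big).$$

(b) If $P$ is a trigonometric polynomial with at most $n$ terms and $E\subset\mathbb T$ has positive measure, then $\sup_{\mathbb T}|P|\le(A/|E|)^{n-1}\sup_E|P|$.

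(c) If, in addition, $|E|\ge1/3$, then $\int_{\mathbb T}|P|^2\le e^{An(1-|E|)}\int_E|P|^2$.

It follows that, for an absolute constant $c_0$ and all $E$ of positive measure,
$$\int_{\mathbb T}|P|^2\le|E|^{-c_0n}\int_E|P|^2.\tag{2.1}$$
For $|E|\ge1/3$ this follows from (c). Otherwise we apply (b) to the part of $E$ where $|P|^2\le2|E|^{-1}\int_E|P|^2$, which has measure at least $|E|/2$.

Now let $H$ be $\mathbb R$ or $\mathbb T$. Let $B\subset H$ and $S\subset\hat H$ have finite measure, with $|B|\le7/8$ if $H=\mathbb T$. Then, for an absolute constant $c_1$ and every $h\in L^2(H)$ vanishing outside $B$,
$$\int_S|\hat h|^2\le\big(e^{c_1|B||S|}-1\big)\int_{\hat H\setminus S}|\hat h|^2.\tag{2.2}$$
For $H=\mathbb R$, use (a) when $|B||S|\ge1/2$, and otherwise use $\int_S|\hat h|^2\le|B||S|\,\|h\|_2^2$. For $H=\mathbb T$, (2.1) shows that restriction to the frequencies in $S$, followed by multiplication by $\chi_B$, has squared norm at most $1-e^{-8c_0|B||S|}$. The adjoint has the same norm, and this gives (2.2).

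The following theorem is the source of all our results.

**Theorem 2.1.** *Let $H$ be $\mathbb R$ or $\mathbb T$, let $(\Omega,\nu)$ be a $\sigma$-finite measure space, and let $\mu$ be the product measure on $H\times\Omega$. Let $V$ be a closed subspace of $L^2(\mu)$ which satisfies (1.1) and is invariant under translation in the first variable. For a set $T$ of finite measure, put $a(\omega)=|\{t:(t,\omega)\in T\}|$ and*
$$T'=\emptyset\ \text{ if }H=\mathbb R,\qquad T'=\{(t,\omega)\in T:a(\omega)>7/8\}\ \text{ if }H=\mathbb T.$$
*Then, with an absolute constant $C_1$,*
$$\int_{(T')^c}|f|^2\,d\mu\le e^{C_1w\mu(T)}\int_{T^c}|f|^2\,d\mu,\qquad f\in V.\tag{2.3}$$

**Proof:** Put $K=w\mu(T)$. If $K\le1/2$, then (1.1) gives $\int_T|f|^2\le K\|f\|_2^2$, and (2.3) follows because $(1-K)^{-1}\le e^{2K}$. So suppose that $K>1/2$.

Take $f\in V$ and write $g=\chi_Tf$, $u=f-g$. A hat will denote the Fourier transform in the first variable. Put
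$$\Phi_f(\lambda)=\int_\Omega|\hat f(\lambda,\omega)|^2\,d\nu(\omega),\qquad\lambda\in\hat H,$$
and define $\Phi_g$ and $\Phi_u$ in the same way. These three functions are integrable.

We first show that, for almost every $\omega$,
$$\int_{\{\Phi_f>0\}}\frac{|\hat f(\lambda,\omega)|^2}{\Phi_f(\lambda)}\,d\lambda\le w.\tag{2.4}$$
The orthogonal projection onto $V$ commutes with translations, and hence with bounded Fourier multipliers in the first variable. So for $m\in C_c(\hat H)$ the function
$$f_m(t,\omega)=\int_{\hat H}m(\lambda)\hat f(\lambda,\omega)e^{2\pi i\lambda t}\,d\lambda$$
lies in $V$. It is continuous in $t$ for almost every $\omega$. Thus (1.1) gives, for almost every $\omega$,
$$\Big|\int_{\hat H}m(\lambda)\hat f(\lambda,\omega)\,d\lambda\Big|^2\le w\int_{\hat H}|m|^2\Phi_f.\tag{2.5}$$
Since $C_c(\hat H)$ is separable, the exceptional set may be chosen independently of $m$. By dominated convergence, (2.5) then holds for all bounded measurable $m$ of compact support. For fixed $\omega$, take $m=\chi_D\overline{\hat f(\cdot,\omega)}/\Phi_f$, where $D$ is a bounded subset of $\{\Phi_f>0\}$ on which the quotient is bounded. This shows that the integral in (2.4), taken over $D$, is at most $w$. Letting $D$ increase proves (2.4).

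Now define
$$b(\lambda)=\frac1{\Phi_f(\lambda)}\int_\Omega a(\omega)|\hat f(\lambda,\omega)|^2\,d\nu(\omega),$$
with $b(\lambda)=0$ when $\Phi_f(\lambda)=0$. By (2.4),
$$\int_{\hat H}b\le w\int_\Omega a\,d\nu=K.$$
For $j\in\mathbb Z$, let
$$S_j=\{\lambda:b(\lambda)>2^{-j}\},\qquad\Omega_j=\{\omega:a(\omega)\le2^{1-j}\},\qquad\kappa_j=2^{1-j}|S_{j+1}|.$$
The sets $S_j$ increase with $j$, and $\sum_j2^{-j}\chi_{S_j}\le2b$. Therefore
$$|S_j|\le2^jK,\qquad\sum_{j\in\mathbb Z}\kappa_j\le8K.\tag{2.6}$$

If $\lambda\notin S_j$, Markov's inequality shows that $\Omega\setminus\Omega_j$ contributes at most half of the integral defining $\Phi_f(\lambda)$. So for almost every such $\lambda$,
$$\Phi_f(\lambda)\le2\int_{\Omega_j}|\hat f(\lambda,\omega)|^2\,d\nu\le4\int_{\Omega_j}|\hat g(\lambda,\omega)|^2\,d\nu+4\Phi_u(\lambda).$$
Since $\Phi_g\le2\Phi_f+2\Phi_u$, we obtain
$$\Phi_g(\lambda)\le8\int_{\Omega_j}|\hat g(\lambda,\omega)|^2\,d\nu+10\Phi_u(\lambda),\qquad\lambda\notin S_j.\tag{2.7}$$

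From now on we assume $j\ge2$ if $H=\mathbb T$. Put $M_j=\int_{\hat H\setminus S_j}\Phi_g$. For $\omega\in\Omega_j$, the function $g(\cdot,\omega)$ vanishes outside a set of measure at most $2^{1-j}$. Applying (2.2) with $S=S_{j+1}$ and integrating over $\Omega_j$ gives
$$\int_{\Omega_j}\int_{S_{j+1}}|\hat g|^2\,d\lambda\,d\nu\le(e^{c_1\kappa_j}-1)M_{j+1}.$$
We integrate (2.7) over $S_{j+1}\setminus S_j$ and use $1+8(e^x-1)\le e^{8x}$ to find that
$$M_j\le e^{8c_1\kappa_j}M_{j+1}+10\int_{S_{j+1}\setminus S_j}\Phi_u.\tag{2.8}$$

As $j\to\infty$, $M_j$ tends to $\int_{\{b=0\}}\Phi_g$. If $b(\lambda)=0$, then $\hat f(\lambda,\omega)=0$, and so $\hat g(\lambda,\omega)=-\hat u(\lambda,\omega)$, for almost every $\omega$ with $a(\omega)>0$. Also $\hat g(\cdot,\omega)=0$ when $a(\omega)=0$. Hence $\Phi_g\le\Phi_u$ almost everywhere on $\{b=0\}$. This set and the sets $S_{j+1}\setminus S_j$ are pairwise disjoint, so iteration of (2.8), together with (2.6), gives
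$$M_j\le10e^{64c_1K}\|u\|_2^2.\tag{2.9}$$

If $H=\mathbb R$, then $M_j\to\|g\|_2^2$ as $j\to-\infty$, by (2.6). If $H=\mathbb T$, we apply (2.2) once more, with $S=S_2$, to each $g(\cdot,\omega)$ with $a(\omega)\le7/8$. Since $|S_2|\le4K$, this gives $\int_{T\setminus T'}|f|^2\le e^{4c_1K}M_2$. In both cases (2.9) yields
$$\int_{(T')^c}|f|^2\,d\mu\le11e^{68c_1K}\|u\|_2^2.$$
As $K>1/2$, we have (2.3) with $C_1=68c_1+5$. ■

For $H=\mathbb T$, Theorem 2.1 says nothing about the orbits which lie almost entirely in $T$. The next lemma will let us deal with these by changing the circle. Given a unitary representation of a group and a compact subgroup $H$, we write $A_H$ for the average over $H$, which is the orthogonal projection onto the vectors fixed by $H$.

**Lemma 2.1.** *Let a nontrivial compact connected Lie group $\Gamma$ act continuously and unitarily on a Hilbert space, and suppose that $A_\Gamma v=0$. Then $\Gamma$ has a closed subgroup $H$, isomorphic to $\mathbb T$, with $\|A_Hv\|^2\le\frac35\|v\|^2$.*

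**Proof:** Let $M$ be a maximal torus. Consider a nontrivial irreducible representation of dimension $d$, in which the vectors fixed by $M$ form a subspace of dimension $d_0$. By a theorem of Auerbach [3], some two elements of $\Gamma$ generate a dense subgroup. Each of them lies in a conjugate of $M$. The fixed subspaces of these two conjugates meet only in $0$, and so $2d_0\le d$. By Schur's lemma, the average of $A_{xMx^{-1}}$ over $x\in\Gamma$ acts in this representation as the scalar $d_0/d\le1/2$.

Decomposing $v$ into irreducible components, we see that the average of $\|A_{xMx^{-1}}v\|^2$ is at most $\frac12\|v\|^2$. After replacing $M$ by a conjugate, we have $\|A_Mv\|^2\le\frac12\|v\|^2$. Identify $M$ with $\mathbb T^r$ and let $H_n=\{(t,nt,\dots,n^{r-1}t):t\in\mathbb T\}$. Each nontrivial character of $M$ is nontrivial on $H_n$ for all large $n$. Hence $A_{H_n}v\to A_Mv$, and we may take $H=H_n$ with $n$ large. ■

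In what follows, groups act on functions by left translation. We call a measurable set $T\subset G$ *admissible* if $\mu(T)<\infty$ and either $G_0$ is not compact, or $G_0$ is compact and $A_{G_0}\chi_T\le1/2$ almost everywhere. The last condition says that $T$ occupies at most half of almost every component of $G$.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. If $G$ is a second countable locally compact group, $V\subset L^2(G)$ is a band of width at most $w$, and $T$ is admissible, then*
$$\int_G|f|^2\,d\mu\le e^{Cw\mu(T)}\int_{G\setminus T}|f|^2\,d\mu,\qquad f\in V.\tag{2.10}$$

**Proof:** If $H$ is a closed subgroup of $G$, there is a Borel set $\Omega$ such that $(t,\omega)\mapsto t\omega$ is a Borel isomorphism of $H\times\Omega$ onto $G$, see [13, Lemma 1.1]. For a relatively compact Borel set $D\subset\Omega$, the measure $B\mapsto\mu(BD)$ on $H$ is left invariant and finite on compact sets. So $\mu$ corresponds to the product of a left Haar measure on $H$ and a $\sigma$-finite measure on $\Omega$. We use such identifications without further comment.

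A connected locally compact group which is not compact has a closed subgroup isomorphic to $\mathbb R$, by Iwasawa's structure theorem [14, Section 4.13]. Thus if $G_0$ is not compact, (2.10) follows from Theorem 2.1.

Next let $\Gamma$ be a compact connected Lie group with Haar measure of mass one. Let $V$ be a closed $\Gamma$-invariant subspace of $L^2(\Gamma\times\Omega)$ satisfying (1.1), and let $T\subset\Gamma\times\Omega$ have finite measure, with $A_\Gamma\chi_T\le3/5$. We claim that
$$\|f\|_2^2\le e^{25C_1w\mu(T)}\int_{T^c}|f|^2\,d\mu,\qquad f\in V.\tag{2.11}$$
If $\Gamma$ is trivial, then $T$ is a null set and there is nothing to prove. Otherwise apply Lemma 2.1 to $v=\chi_T-A_\Gamma\chi_T$, and put $\phi=A_H\chi_T$. Since $\|A_\Gamma\chi_T\|_2^2\le\frac35\mu(T)$,
$$\|\phi\|_2^2\le\|A_\Gamma\chi_T\|_2^2+\tfrac35\big(\mu(T)-\|A_\Gamma\chi_T\|_2^2\big)\le\tfrac{21}{25}\mu(T).$$
Theorem 2.1 applies to the action of $H$, with $T'=T\cap\{\phi>7/8\}$, and
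$$\mu(T')\le\tfrac87\int_T\phi\,d\mu=\tfrac87\|\phi\|_2^2\le\tfrac{24}{25}\mu(T).$$
As $T'\subset T$, we still have $A_\Gamma\chi_{T'}\le3/5$, so the argument can be repeated for $T'$ with a new circle. This produces sets $T^{(k)}$ of measure at most $(24/25)^k\mu(T)$. Multiplying the inequalities (2.3) gives
$$\int_{(T^{(k)})^c}|f|^2\,d\mu\le e^{25C_1w\mu(T)}\int_{T^c}|f|^2\,d\mu,$$
and (2.11) follows on letting $k\to\infty$.

Finally, suppose that $G_0$ is compact, and write $G=G_0\times\Omega$. By the Peter–Weyl theorem there are closed normal subgroups $N_k$ of $G_0$, shrinking to the identity, such that $\Gamma_k=G_0/N_k$ is a Lie group. The operators $A_{N_k}$ map $V$ into itself and converge strongly to the identity on $L^2(G)$. Put $T_k=\{A_{N_k}\chi_T>5/6\}$. Then $\chi_{T_k}\le\frac65A_{N_k}\chi_T$, so that
$$\mu(T_k)\le\tfrac65\mu(T),\qquad A_{G_0}\chi_{T_k}\le\tfrac35.$$
Also $\mu(T_k\triangle T)\to0$, since $|A_{N_k}\chi_T-\chi_T|\ge1/6$ on this set. We regard $A_{N_k}V$ and $T_k$ as living on $\Gamma_k\times\Omega$, apply (2.11) to $A_{N_k}f$, and let $k\to\infty$. This gives (2.10) with $C=30C_1$. ■

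Some restriction on $T$ is necessary whenever $G_0$ is compact. In that case $G$ has a compact open subgroup $U$, and the functions in $L^2(G)$ which are constant on the cosets $xU$ form a band of width $1/\mu(U)$. Taking $T=U$ and $f=\chi_U$ violates (2.10), although $w\mu(T)=1$. Hence *(2.10) holds for all bands and all sets of finite measure if and only if $G_0$ is not compact.*

The linear exponent cannot be improved for this class of groups. Indeed, for intervals $T,W\subset\mathbb R$, the least possible proportion of energy outside $T$ is $e^{-(\pi+o(1))|T||W|}$ as $|T||W|\to\infty$, by [7]. In particular $C\ge\pi$.

When $G$ is compact and connected we can allow $T$ to be almost all of $G$. The result extends (2.1) to every such group.

**Theorem 2.3.** *There is an absolute constant $C_2$ with the following property. Let $G$ be a compact connected second countable group with $\mu(G)=1$, and let $V$ be a left invariant subspace of $L^2(G)$ of finite dimension $N$. Then for every set $E$ of positive measure,*
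$$\int_G|f|^2\,d\mu\le\mu(E)^{-C_2N}\int_E|f|^2\,d\mu,\qquad f\in V.\tag{2.12}$$

**Proof:** Put $C_2=\max\{C,20c_0\}$. The functions in $V$ are continuous. For an orthonormal basis $f_1,\dots,f_N$, the function $\sum|f_i|^2$ is left invariant and so equals $N$. Thus (1.1) holds with $w=N$. If $\mu(E)\ge1/2$, then (2.12) follows from Theorem 2.2 and the inequality $1-\mu(E)\le-\log\mu(E)$.

Suppose that $\delta=\mu(E)<1/2$ and that $G$ is a Lie group. Apply Lemma 2.1 to $\chi_E-\delta$, and put $\phi=A_H\chi_E$. Then
$$\int\phi\,d\mu=\delta,\qquad\int\phi^2\,d\mu\le\delta^2+\tfrac35\delta(1-\delta)\le\tfrac45\delta.$$
For $0<t<1$, let $E_t=E\cup\{\phi>t\}$. Since $\{\phi>t\}$ is $H$-invariant, we have $\mu(E_t)-\delta=\int_{\{\phi>t\}}(1-\phi)\,d\mu$. Therefore
$$\int_0^1(\mu(E_t)-\delta)\,dt=\int\phi(1-\phi)\,d\mu\ge\frac\delta5=\int_0^1\frac{\delta}{10\sqrt t}\,dt.$$
So there is a $t\in(0,1)$ with
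$$\frac{\mu(E_t)}{\mu(E)}\ge1+\frac1{10\sqrt t}\ge\max\Big\{\frac{11}{10},\,t^{-1/20}\Big\}.$$

On each coset $Hx$, the function $f$ is a trigonometric polynomial with at most $N$ terms. Applying (2.1) on the cosets where $\phi>t$ gives
$$\int_{E_t}|f|^2\,d\mu\le t^{-c_0N}\int_E|f|^2\,d\mu\le\Big(\frac{\mu(E_t)}{\mu(E)}\Big)^{C_2N}\int_E|f|^2\,d\mu.$$
Thus (2.12) for $E_t$ implies (2.12) for $E$. After finitely many such steps the measure is at least $1/2$, and the Lie case is proved.

For general $G$, choose $N_k$ as in the proof of Theorem 2.2, and inside the kernel of the representation of $G$ on $V$. Apply the Lie case on $G/N_k$ to the sets $\{A_{N_k}\chi_E>1/2\}$, which converge to $E$ in measure, and let $k\to\infty$. ■

We next express Theorem 2.2 in the language of approximate concentration used in [5, 10, 20].

**Corollary 2.1.** *Let $G$, $V$, $w$ and $T$ be as in Theorem 2.2. If $f\in L^2(G)$, $\|f\|_2=1$, $\|f-\chi_Tf\|_2\le\eta$ and $\operatorname{dist}(f,V)\le\epsilon$, then*
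$$w\mu(T)\ge\frac2C\log\frac1{\epsilon+\eta}.\tag{2.13}$$

**Proof:** We may assume that $\epsilon+\eta<1$. Let $\alpha\in[0,\pi/2]$ be the infimum of the angles between a line in $V$ and a line in $L^2(T)$. By Theorem 2.2, $\sin\alpha\ge e^{-Cw\mu(T)/2}$. The triangle inequality for angles gives $\alpha\le\arcsin\epsilon+\arcsin\eta$, and so $\sin\alpha\le\epsilon+\eta$. ■

The Donoho–Stark argument gives the lower bound $(1-\epsilon-\eta)^2$, which never exceeds one. The bound in (2.13) tends to infinity as the errors tend to zero. For the operator-valued Fourier transform $\hat f(\pi)=\int_Gf(x)\pi(x)\,d\mu(x)$ it takes the following form.

**Corollary 2.2.** *Let $G$ be unimodular and of type I, with Plancherel measure $\hat\mu$, and let $T$ be admissible. Let $(E_\pi)$ be a measurable field of orthogonal projections with $w=\int_{\hat G}\operatorname{rank}E_\pi\,d\hat\mu(\pi)<\infty$. If $\|f\|_2=1$ and*
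$$\int_{G\setminus T}|f|^2\,d\mu\le\eta^2,\qquad\int_{\hat G}\|\hat f(\pi)(I-E_\pi)\|_{HS}^2\,d\hat\mu(\pi)\le\epsilon^2,$$
*then (2.13) holds.*

**Proof:** Let $V$ consist of the $h\in L^2(G)$ with $\hat h(\pi)=\hat h(\pi)E_\pi$ almost everywhere. This subspace is closed and left invariant. For $h\in V$ and $u\in L^1(G)\cap L^2(G)$, Plancherel's theorem gives
$$|\langle h,u\rangle|\le\|h\|_2\Big(\int_{\hat G}\|\hat u(\pi)E_\pi\|_{HS}^2\,d\hat\mu\Big)^{1/2}\le w^{1/2}\|h\|_2\|u\|_1.$$
So (1.1) holds. Since $\operatorname{dist}(f,V)\le\epsilon$, Corollary 2.1 applies. ■

This covers all sets of finite measure in the noncompact connected nilpotent and semisimple Lie groups, and in the Euclidean motion groups.

The results also apply to a homogeneous space $G/U$ with $U$ compact, because its functions and subsets lift to $G$ with the same norms and measures. For instance, (2.10) holds on every noncompact connected homogeneous Riemannian manifold, with $V$ any spectral subspace of the Laplacian satisfying (1.1). On a sphere, (2.12) holds for sums of spherical harmonics of any finite set of degrees, with $N$ the total dimension of the corresponding eigenspaces. The constant $C_2$ depends neither on the degrees nor on the dimension of the sphere.

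Our last consequence concerns continuous frames generated by a group.

**Corollary 2.3.** *Suppose that $G_0$ is not compact. Let $\pi$ be a continuous unitary representation of $G$ on a Hilbert space $\mathcal H$, and let $\psi\in\mathcal H$ satisfy $\int_G|\langle f,\pi(x)\psi\rangle|^2\,d\mu(x)=\|f\|^2$ for all $f\in\mathcal H$. Then for every set $T$ of finite measure,*
$$\int_{G\setminus T}|\langle f,\pi(x)\psi\rangle|^2\,d\mu(x)\ge e^{-C\|\psi\|^2\mu(T)}\|f\|^2,\qquad f\in\mathcal H.\tag{2.14}$$

**Proof:** The functions $x\mapsto\langle f,\pi(x)\psi\rangle$ form a closed left invariant subspace of $L^2(G)$. By the Cauchy–Schwarz inequality it satisfies (1.1) with $w=\|\psi\|^2$. Now apply Theorem 2.2. ■

For the affine group, (2.14) is a lower bound for the continuous wavelet transform with an arbitrary normalized wavelet. No smoothness or decay of $\psi$ is required.

Here too the linear exponent is needed. Take a Cauchy wavelet, with $\hat\psi(\xi)$ proportional to $\xi^\beta e^{-2\pi\xi}$ for $\xi>0$, acting on the Hardy space, and take $f=\psi$. In the disc model of the hyperbolic plane, the squared modulus of the transform is proportional to $(1-|z|^2)^{2\beta+1}$. For a centred disc $T$ with $\|\psi\|^2\mu(T)=K$, the proportion of energy outside $T$ is then $(1+K/(2\beta))^{-2\beta}$, compare [19]. This tends to $e^{-K}$ as $\beta\to\infty$.

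## 3. Signal recovery

Let $G$, $V$, $w$ and $T$ be as in Theorem 2.2, and put $K=w\mu(T)$. We wish to reconstruct a signal in the band $V$ from its values outside $T$, in the presence of noise. In [5, 10] this is done when the uncertainty product is less than one. We shall allow any $K$.

By (1.1), convolution on the left with an approximate identity converges uniformly for each function in $V$. So these functions are continuous, and there are $k_x\in V$ with
$$f(x)=\langle f,k_x\rangle,\qquad\|k_x\|_2\le w^{1/2},\qquad f\in V,\ x\in G.$$
The $k_x$ are the left translates of a single function, and so depend continuously on $x$. Take $1\le p\le2$ and $\frac1p+\frac1q=1$. Then (1.1) gives
$$\|h\|_q\le\|h\|_\infty^{1-2/q}\|h\|_2^{2/q}\le w^{1/p-1/2}\|h\|_2,\qquad h\in V,\tag{3.1}$$
and in particular $\|k_x\|_q\le w^{1/p}$.

Now let $X$ be a complex Banach space. For $f\in L^p(G;X)$, the formula
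$$Qf(x)=\int_G\overline{k_x(y)}f(y)\,d\mu(y)$$
defines a bounded continuous function. We call $f$ *band-limited* if $f=Qf$. On the scalar space $L^2(G)$, the operator $Q$ is the orthogonal projection onto $V$.

**Theorem 3.1.** *Let $G$, $V$, $w$ and $T$ be as in Theorem 2.2, let $X$ be a complex Banach space, and let $1\le p\le2$. There is a bounded linear operator $R$ on $L^p(G;X)$ such that, whenever $f\in L^p(G;X)$ is band-limited and*
$$r=(f-\chi_Tf)+n,\qquad n\in L^p(G;X),$$
*we have*
$$\|f-Rr\|_p\le\big(1+K^{1/p}e^{CK}\big)\|n\|_p.\tag{3.2}$$
*Moreover, the iterates*
$$f^{(0)}=r-\chi_Tr,\qquad f^{(k)}=f^{(0)}+\chi_TQf^{(k-1)},\quad k\ge1,\tag{3.3}$$
*satisfy*
$$\|Rr-f^{(k)}\|_p\le K^{1/p}e^{CK}(1-e^{-CK})^k\|r\|_p.\tag{3.4}$$

**Proof:** Define $B:V\to V$ by $Bh=Q(\chi_Th)$. Then $B$ is positive, and $\|B\|\le1-e^{-CK}$ by Theorem 2.2. Put
$$h_x=(I-B)^{-1}k_x=\sum_{j=0}^\infty B^jk_x.$$
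By (3.1), $\|h_x\|_q\le w^{1/p}e^{CK}$. Define
$$Rr(x)=r(x),\quad x\notin T,\qquad Rr(x)=\int_{G\setminus T}\overline{h_x(y)}r(y)\,d\mu(y),\quad x\in T.$$
Hölder's inequality gives $\|R\|\le1+K^{1/p}e^{CK}$.

Let $f$ be band-limited, take $\alpha\in X'$, and put $\phi=\alpha\circ f$. Then $\phi$ lies in $L^p(G)\cap L^\infty(G)\subset L^2(G)$ and $\phi=Q\phi$, so $\phi\in V$. Hence
$$\int_{G\setminus T}\phi\,\overline{h_x}\,d\mu=\langle(I-B)\phi,h_x\rangle=\langle\phi,k_x\rangle=\phi(x).$$
As $\alpha$ is arbitrary, $R(f-\chi_Tf)=f$. Thus $f-Rr=-Rn$, which gives (3.2).

For $x\in T$ we have
$$f^{(k)}(x)=\sum_{j=0}^{k-1}\int_{G\setminus T}\overline{(B^jk_x)(y)}\,r(y)\,d\mu(y).$$
For simple functions $r$ this follows from (3.3) and the self-adjointness of $Q$, and the general case follows by density. By (3.1),
$$\Big\|\sum_{j\ge k}B^jk_x\Big\|_q\le w^{1/p}e^{CK}(1-e^{-CK})^k.$$
Since $f^{(k)}=Rr$ outside $T$, Hölder's inequality gives (3.4). ■

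The operator $R$ is given by a scalar kernel, so the same procedure serves for all $X$ and all $p\in[1,2]$. In the absence of noise, the iterates (3.3) converge to $f$ itself.

Theorem 3.1 also yields an $L^p$ form of Corollary 2.1. Suppose that $f\in L^p(G;X)$ satisfies $\|f\|_p=1$ and $\|f-\chi_Tf\|_p\le\eta$, and that $\|f-F\|_p\le\epsilon$ for some band-limited $F$. Since $F=R(F-\chi_TF)$, we obtain
$$\big(1+K^{1/p}e^{CK}\big)(\epsilon+\eta)\ge1-\epsilon.$$

Finally, consider arbitrary sets $T$ of finite measure. If $G_0$ is compact, the example following Theorem 2.2 shows that a band-limited signal can be lost completely when $K=1$, so the threshold of [5, 10] cannot be raised. If $G_0$ is not compact, Theorem 3.1 gives stable recovery for every $K$, with a constant that grows at most exponentially in $K$.
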